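# Gaussian Estimation under Attack Uncertainty: The Least Favorable Prior Has Θ(log² σ_max) Atoms at the Worst Attack Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard Gaussian scalar is observed exactly unless an attacker, present with probability $p_a$, adds Gaussian noise with a variance of its choice in $[\sigma_{\min}^2,\sigma_{\max}^2]$. Javidi, Kaspi and Tyagi showed that the minimax estimator is Bayes for a unique least favorable prior with finite support. We determine the order of the best bound on this support that holds for all $p_a$. For fixed $\sigma_{\min}>0$ and $\sigma_{\max}\to\infty$, the largest number of atoms over $p_a\in(0,1)$ is $\Theta(\log^2\sigma_{\max})$. This order is reached when the attack is nearly certain, although a certain attack needs only one atom. If $1-p_a=\sigma_{\max}^{-s}$ with $s$ fixed, there are $\Theta(\log^2\sigma_{\max})$ atoms for $0<s<9/5$ and exactly one for $s>9/5$.**

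## I. Introduction

An estimator facing a possible attack must balance its mean squared error (MSE) $J_o$ in normal operation against its worst-case MSE $J_a$ under attack. Javidi, Kaspi and Tyagi [8] studied the cost $(1-p_a)J_o+p_aJ_a$ for a Gaussian signal and an attacker who picks the noise variance. They proved that the least favorable prior has finitely many atoms, but their analyticity argument gives no count. For $p_a=1$ there is one atom, and in their numerical example a two-point prior is nearly optimal. One may therefore ask whether "finite" can be improved to "bounded".

It cannot. With $\sigma_{\min}>0$ fixed, we show that the best bound valid for all $p_a$ has order $\log^2\sigma_{\max}$. We also locate the point at which the one-atom solution for $p_a=1$ breaks down, namely $1-p_a\asymp\sigma_{\max}^{-9/5}$. Among the costly cases is a natural operating point: $J_a=1$, where the estimator under attack is exactly as good as discarding the observation.

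The reason is as follows. A small probability of normal operation puts a narrow bump on the density of the observation. The attacker hides this bump by raising the density near the origin, and the cheapest way to do so is a Laplace-like cusp. The prior must then imitate a continuous mixing law to polynomial accuracy over logarithmically many octaves. Each octave costs logarithmically many atoms. A similar count appears in Newman's rational approximation of $|x|$ [12].

Our problem is Huber's minimization of Fisher information [7], restricted to normal scale mixtures. Bickel and Collins [2] proved discreteness for problems of this type. The growth of the support has been studied for location families, including the bounded normal mean [1] and the amplitude-constrained Gaussian channel [5], [6], [13]. We are not aware of a published count for the present problem.

Our lower bound shares its outline with Firdaus, Barletta and Dytso [6]: a weighted energy estimate is followed by a local counting lemma. Such lemmas are related to the approximation bounds of [11]. Our upper bound uses total positivity [9] and complex zero counting, as does [5]. To reach the matching order, we linearize the optimality condition by an exact identity and estimate the resulting determinants with the random matrices of [3], [4].

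Section II collects facts about Laplace transforms. Section III states the main result and proves the threshold and the lower bound. Section IV proves the upper bound.

## II. Zeros and sizes of Laplace transforms

### A. Classical facts

For a signed measure $\rho$, write $\hat\rho(t)=\int e^{-tx}\rho(dx)$. We say that $\rho$ has *at most $n$ sign changes* on an interval if $P\rho$ has one sign there for some monic polynomial $P$ of degree at most $n$ with all its zeros in the interval. Zeros are counted with multiplicity, and $\partial$ denotes differentiation. We use four standard facts (*cf.* [9], [10]).

(F1) *Descartes.* If $P$ has only real zeros and $P\rho$ is nonzero and of one sign, then $\hat\rho$ has at most $\deg P$ real zeros inside its interval of convergence.

(F2) *Pólya.* A monic real polynomial of degree $n\ge1$ satisfies $|P|>r^n$ outside a set of measure $4r$.

(F3) *Jensen and Cartan.* Let $g$ be analytic on $\{\operatorname{Re}\zeta>1/16,\ |\zeta|<16\}$ with $|g|\le e^M$, $M\ge1$. Suppose $|g|\ge e^{-M}$ at some point of $\{\operatorname{Re}\zeta\ge1/8,\ |\zeta|\le8\}$. Then $g$ has at most $CM$ zeros in the latter set, and $|g|\ge e^{-CM}$ on $[1/2,2]$ outside a set of measure $1/10$.

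(F4) *Blaschke.* If $g$ is analytic with $|g|\le1$ on $\operatorname{Re}\zeta>\delta$ and has real zeros $x_j>\delta$, then $|g(x)|\le\prod_j|x-x_j|/(x+x_j-2\delta)$ for $x>\delta$.

### B. Few sign changes force a large transform

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $\rho$ be a signed measure on $(0,\infty)$, and let $s>0$ and $n\ge1$. Suppose that*

1. *$|\rho|((0,xs])\le e^n(1+x)^2$ for all $x>0$;*
2. *$\rho$ has at most $n$ sign changes on $[s/4,4s]$;*
3. *$|\rho|$ dominates $e^{-n}s^{-1}dx$ on a subset of $[s/2,2s]$ of measure $s$.*

*Then for every integer $M\ge Cn$, we have $|\hat\rho|\ge e^{-CM}$ on $[M/(2s),2M/s]$ outside a set of measure $M/(10s)$.*

*Proof:* Take $s=1$, choose $P$ by 2), and consider $\int P(x)(xe^{-x})^M\rho(dx)$. The function $xe^{-x}$ exceeds $0.27$ on $[1/2,2]$ and is below $0.2$ outside $[1/4,4]$. By 3) and (F2), the interval $[1/4,4]$ contributes at least $\frac12(8e)^{-n}0.27^M$ in modulus. By 1), its complement contributes at most $C^n0.2^M$. Hence the integral has modulus at least $4^{-M}$ when $M\ge Cn$.

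The integral equals $P(-\partial)(-\partial)^M\hat\rho$ evaluated at $M$. Cauchy's estimates therefore give $|\hat\rho|\ge e^{-CM}$ somewhere in the disc $|\zeta-M|\le M/2$. Apply (F3) to $\hat\rho(M\zeta)$. ■

## III. The support size under attack uncertainty

### A. Formulation and main result

Let $X\sim\mathcal N(0,1)$. With probability $\varepsilon=1-p_a\in(0,1)$ we observe $Y=X$. Otherwise we observe $X$ plus independent $\mathcal N(0,\theta)$ noise, with $\theta\in[\sigma^2_{\min},\sigma^2_{\max}]$. Put
$$a=1+\sigma_{\min}^2,\qquad V=1+\sigma_{\max}^2.$$
By [8, Corollary 3, Lemma 4, Theorem 6], the minimax problem has a unique saddle point, and its prior $\pi^*$ has finitely many atoms. Let $N$ be their number.

**Theorem 2.** *Fix $\sigma_{\min}>0$, and put $\Delta=\min\{\varepsilon^{-1},\varepsilon^5V^{9/2}\}$. There is a constant $C_0$ such that the following hold for all $V\ge C_0$ and all $p_a\in(0,1)$.*

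1. *If $\varepsilon^5V^{9/2}\le1/C_0$, then $\pi^*$ is the point mass at $\sigma_{\max}^2$.*
2. *If $\Delta\ge C_0$, then $N\ge C_0^{-1}\log^2\Delta$.*
3. *$N\le C_0\log^2V$.*

**Corollary 3.** *Fix $\sigma_{\min}>0$ and let $\sigma_{\max}\to\infty$.*

1. *$\max_{p_a}N=\Theta(\log^2\sigma_{\max})$.*
2. *Let $1-p_a=\sigma_{\max}^{-s}$ with $s$ fixed. Then $N=\Theta(\log^2\sigma_{\max})$ if $0<s<9/5$, and eventually $N=1$ if $s>9/5$.*
3. *For large $\sigma_{\max}$ there is a $p_a$ whose minimax estimator has $J_a=1$. Every such $p_a$ satisfies $1-p_a\asymp\sigma_{\max}^{-3/2}$ and $N=\Theta(\log^2\sigma_{\max})$.*

The bounds match when $\Delta$ is at least a fixed power of $V$. We do not determine the order of $N$ for fixed $p_a$ or for $s=9/5$.

From now on, $C$ and the constants implicit in $\lesssim$ and $\asymp$ depend only on $\sigma_{\min}$. Let $\phi_v$ be the $\mathcal N(0,v)$ density and $\mathbb E_v$ the corresponding expectation. Write the atoms as $v_j-1$ with $v_1<\dots<v_N$, and set $v_0=1$. The observation has density
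$$f=\sum_{j=0}^Nw_j\phi_{v_j},\qquad w_0=\varepsilon.$$
The minimax estimator is $\psi=-f'/f$. The ratio $\psi(y)/y$ is the posterior mean of $1/v$, so it lies in $[1/V,1]$ and is nonincreasing in $|y|$. When $Y$ has variance $v$, the MSE is $1+R(v)$, where
$$R(v)=\mathbb E_v[\psi^2-2Y\psi/v]=\mathbb E_v[\psi^2-2\psi'].$$
With $c=J_a-1$, the saddle point is characterized by
$$R\le c\ \text{ on }[a,V],\qquad R(v_j)=c\quad(1\le j\le N).\tag{1}$$
The Bayes cost is $1-I$, where $I=\int\psi^2f$ is the Fisher information. Thus $\pi^*$ minimizes $I$.

Completing the square, the monotonicity of $\psi(y)/y$, and the Cauchy–Schwarz inequality give, respectively,
$$\mathbb E_v\psi^2\le2R(v)+\frac4v,\qquad \psi(\sqrt v)^2\lesssim\mathbb E_v\psi^2,\qquad\int_0^{\sqrt v}\psi\lesssim(v\,\mathbb E_v\psi^2)^{1/2}.\tag{2}$$
Put $x=f(0)$. Since $xe^{-y^2/2}\le f(y)\le x$, Cauchy–Schwarz also gives the upper bound in
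$$\varepsilon R(1)+p_ac=-I,\qquad 0\le-R(1)\lesssim\sqrt{I/x}.\tag{3}$$

*Proof of Corollary 3:* Parts 1) and 2) follow from Theorem 2.

For 3), suppose $c\le0$. By (2) with $v=V$, we have $f\asymp x$ on $|y|\le\sqrt V$, so $x\asymp V^{-1/2}$. Since $|\psi|\ge\varepsilon|\phi_1'|/x$ and $\mathbb E_V\psi^2\le4/V$, we get $\varepsilon\lesssim V^{-3/4}$. If $c=0$, then (3) and $I\ge1/V$ give $\varepsilon\gtrsim\sqrt{Ix}\gtrsim V^{-3/4}$. Theorem 2 then gives the order of $N$.

This argument also shows that $c>0$ at $p_a=1/2$ for large $V$. On the other hand, $c\to-1/V$ as $p_a\to1$. Uniqueness of $\pi^*$ and compactness make $c$ continuous in $p_a$, so $c$ vanishes somewhere. ■

### B. One atom suffices when the attack is certain enough

*Proof of Theorem 2, part 1):* Put $\eta=\varepsilon\sqrt V$, so that $\eta^5V^2$ is small. The Bayes estimator for the point mass at $\sigma_{\max}^2$ is $y/V+\chi(y)$, where
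$$\chi(y)/y\asymp\eta\,e^{-(1-1/V)y^2/2}.$$
For this estimator,
$$R(v)=\frac v{V^2}-\frac2V+\mathbb E_v\chi^2-2\Big(\frac1v-\frac1V\Big)\mathbb E_v[Y\chi].$$
For $1\le v\le V$ we have $\mathbb E_v[Y\chi]/v\gtrsim\eta v^{-3/2}$, $\mathbb E_v\chi^2\lesssim\eta^2v^{-1/2}$ and $\phi_V\ge(v/V)\phi_v$. Hence
$$R(V)-R(v)\ge\Big(1-\frac vV\Big)\Big(\frac1V+\frac{\eta}{Cv^{3/2}}-\frac{C\eta^2}{v^{1/2}}\Big).$$
By the weighted AM–GM inequality, $V^{-1}+\eta v^{-3/2}\ge V^{-2/3}\eta^{1/3}v^{-1/2}$. The right side above is therefore nonnegative when $\eta^5V^2$ is small. This verifies (1). ■

### C. Beyond the threshold there are many atoms

Assume that $\Delta$ is large, and put
$$z=\max\{\varepsilon^{2/3},V^{-1/2}\},\qquad \ell=z/\varepsilon,\qquad r=\varepsilon^4/z^8.$$
Then $\varepsilon$ and $z$ are small, $r/\ell=\Delta$, and $a\le\ell<r\le z^{-2}\le V$.

Let $\mu$ be one half of Lebesgue measure on $(0,\infty)$, and define
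$$S\rho(v)=\int(u+v)^{-3/2}\rho(du),\qquad E(v)=\ell v^{-3/2}+r^{-1/2}.$$
Note that $S\mu(v)=v^{-1/2}$. The next lemma says that on $[\ell,r]$ the prior imitates $\mu$.

**Lemma 4.** *There is a positive measure $\nu$ on $\{v_1,\dots,v_N\}\cap[\ell,r]$ such that $\nu((0,u])\lesssim u$ for all $u>0$, and*
$$S(\mu-\nu)\le CE\ \text{ on }(0,\infty),\qquad S(\nu-\mu)\le CE\ \text{ on the support of }\nu.$$

*Proof:* We first find the scale of $f$. Comparison with the one-point prior at $v=z^{-2}$ gives $I\lesssim\varepsilon^2/z+z^2\lesssim z^2$. Hence $2x=\int|f'|\le\sqrt I\lesssim z$. Also $x\gtrsim V^{-1/2}$ and $I\gtrsim\varepsilon^2/x$, so $x\asymp z$. Now (3) gives $|c|\lesssim z^2$.

Apply (2) at $v=z^{-2}$, and note that $\sqrt v\,\mathbb E_v\psi^2$ increases with $v$. We obtain
$$f(y)\asymp z\ \ (|y|\le1/z),\qquad|\psi(y)|\lesssim z^2|y|\ \ (|y|\ge1/z),\qquad\mathbb E_v\psi^2\lesssim z/\sqrt v\ \ (v\le z^{-2}).$$

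Since $\int\phi_u'\phi_v'=(2\pi)^{-1/2}(u+v)^{-3/2}$ and $f\le x$,
$$\frac{\mathbb E_v[Y\psi]}v=\int\frac{\phi_v'f'}f\ge\frac1{x\sqrt{2\pi}}\sum_jw_j(v+v_j)^{-3/2}.$$
At $v=v_i\le z^{-2}$ with $i\ge1$, (1) bounds the left side by $Cz/\sqrt v$. Thus $\sum_{j\ge1,\,v_j\le u}w_j\lesssim z^2u$ for all $u$, the case $u\ge z^{-2}$ being trivial. Summing over octaves shows that $g=f-\varepsilon\phi_1$ satisfies $|g'|\lesssim z^2$. Consequently $x-f(y)\lesssim\varepsilon+z^2|y|$.

Write $\psi=\psi_0+\psi_1$, with $\psi_0=-\varepsilon\phi_1'/f$ and $\psi_1=-g'/f$. The preceding bounds and $f\ge g\gtrsim ze^{-y^2/(2a)}$ give
$$|\psi_0|\lesssim\frac\varepsilon z|y|e^{-(1-1/a)y^2/2},\qquad|\psi_1|\lesssim z(1+z|y|),\qquad A:=\int\psi_0^2\asymp\frac{\varepsilon^2}{z^2}.$$
Therefore, for $a\le v\le z^{-2}$,
$$\mathbb E_v\psi^2=\frac A{\sqrt{2\pi v}}+O\big(Av^{-3/2}+\varepsilon v^{-1/2}+z^2\big),$$
$$\frac{\mathbb E_v[Y\psi]}v=\frac1x\int\phi_v'g'+O\Big(\frac\varepsilon zv^{-3/2}+\varepsilon v^{-1/2}+z^2\Big).$$
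In the second line, replacing $1/f$ by $1/x$ costs $\int|\phi_v'\psi_1|(x-f)/x$.

Put $\nu_1=\frac2{xA}\sum_{j\ge1}w_j\delta_{v_j}$. Since $E(v)\ge\Delta^{-1/3}v^{-1/2}\ge(z^2/\varepsilon)v^{-1/2}$, the two expansions yield
$$\frac{\sqrt{2\pi}}A\,(R(v)-c)=S(\mu-\nu_1)(v)+O(E(v)),\qquad a\le v\le z^{-2}.\tag{4}$$

By (1) and (4), every atom $u\le z^{-2}$ of $\nu_1$ satisfies $S\nu_1(u)\lesssim u^{-1/2}+E(u)$. This has three consequences.

- $\nu_1((0,u])\lesssim u$ for $\ell\le u\le r$.
- The atoms below $\ell$ have total mass $O(\ell)$, so they contribute $O(\ell v^{-3/2})$ to $S\nu_1(v)$.
- The atoms above $r$ contribute $O(r^{-1/2})$. To see this, use the smallest such atom if it is at most $z^{-2}$. Otherwise their contribution is $O(z^3/(xA))=O(r^{-1/2})$.

Let $\nu$ be the restriction of $\nu_1$ to $[\ell,r]$. On $[\ell,r]$, both inequalities follow from (1) and (4). Outside $[\ell,r]$, the first holds because $S\mu\le E$. ■

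*Proof of Theorem 2, part 2):* Put $\rho=\nu-\mu$ and $\beta=\sqrt{\ell r}$. We have $-S\rho\le v^{-1/2}$ everywhere and $E\le2v^{-1/2}$ on $[\ell,r]$. Thus Lemma 4 gives
$$\int\frac{S\rho(v)}{v+\beta}\,\rho(dv)\lesssim\int_0^\infty\frac{\min\{E(v),v^{-1/2}\}}{v+\beta}\,dv\lesssim\beta^{-1/2}\Delta^{-1/4}\log\Delta.$$
After symmetrization, the left side equals
$$\frac12\iint\frac{(u+v)^{-1/2}+2\beta(u+v)^{-3/2}}{(u+\beta)(v+\beta)}\,\rho(du)\rho(dv).$$
These integrals converge absolutely. Both kernels in the numerator are positive definite, so we may drop the second. The first is $\sqrt{2\pi}\int\phi_u\phi_v$.

Substituting $\alpha=\beta/v$ and $t=y^2/(2\beta)$, we obtain
$$\int_0^\infty\hat\kappa(t)^2t^{-1/2}dt\lesssim\Delta^{-1/5}.\tag{5}$$
Here $\kappa$ is a signed measure of total variation $O(1)$. It consists of positive atoms at some of the points $\beta/v_j$, and the density $-\frac12\alpha^{-1/2}(1+\alpha)^{-1}$.

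Let $n=\lfloor\delta\log\Delta\rfloor$ with $\delta$ a small constant, and let $1\le s\le e^n$. If $[s/4,4s]$ contained at most $n/2$ atoms of $\kappa$, Lemma 1 would make the left side of (5) at least $e^{-Cn}$. This is impossible for small $\delta$. There are $\gtrsim n$ disjoint intervals of this form, so $N\gtrsim n^2$. ■

## IV. A matching upper bound

We now prove part 3). Put $L=\log V$, which we take to be large. By part 1), we may assume $\varepsilon\ge1/V$. Let
$$N(u)=\#\{j\ge0:v_j\le u\}.$$
We bound the number of atoms per octave by a determinant estimate. This handles small variances. A comparison of zero counts then shows that the remaining atoms are sparse.

### A. Linearizing the optimality condition

Put $t=y^2/2$ and $\alpha_j=1/v_j$. Write
$$F(t)=\frac{f(y)}{f(0)}=\sum_{j=0}^Nd_je^{-\alpha_jt},\qquad \sum_jd_j=1,\quad d_0\ge\varepsilon.$$
Regard $h=\psi^2-2\psi'-c$ as a function of $t$. Since $-1\le c\le V$, we have $|h|\lesssim V+t$. The transform
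$$\Lambda(\alpha)=\int_0^\infty h(t)e^{-\alpha t}t^{-1/2}dt=\sqrt{\pi/\alpha}\,\big(R(1/\alpha)-c\big)$$
vanishes at $\alpha_1,\dots,\alpha_N$. These zeros are at least double, except possibly the first and the last.

Although $h$ is nonlinear in $f$, we have $hf^2=2ff''-f'^2-cf^2$, whose $y$-derivative is $2f(f'''-cf')$. Thus $H=hF^2$ satisfies
$$\partial_tH=2F\Psi,\qquad\Psi(t)=\sum_{j=0}^Nb_j(\tau_j-t)e^{-\alpha_jt},\tag{6}$$
where $b_j=2d_j\alpha_j^3$ and $\tau_j=(cv_j^2+3v_j)/2$. Both $H$ and $\Psi$ are entire and are $O(V+|t|)$ on $\operatorname{Re}t\ge0$. Also $H(t)\to0$ as $t\to+\infty$.

If $V^{-C}\le\zeta\le V^C$, then $|\Lambda|\le V^{O(1)}$ on $\operatorname{Re}\alpha>\frac12\min\{\zeta,1/V\}$. So (F4) gives
$$|\Lambda(\zeta)|\ge e^{-M}\quad\Longrightarrow\quad\sum_{j\ge1}\min\{\alpha_j/\zeta,\ \zeta/\alpha_j\}\lesssim M+L.\tag{7}$$
We have $c\ge R(V)\ge-1/V$ and $I\ge1/\operatorname{Var}Y\ge1/V+\varepsilon(V-1)/V^2$. By (3), $c-R(1)=(c+I)/\varepsilon\gtrsim1/V$. Applying (F4) at the point $1$ gives
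$$\prod_{j\ge1}(1-\alpha_j)\ge V^{-C},\qquad\text{and hence}\qquad N\le V^C.\tag{8}$$

Put $k^2=\max\{c,1/V\}$. By (1), (2) and $\psi(y)\le y$, there is a constant $C_1\ge40$ such that $\psi<C_1k$ on $[1/k,\sqrt V]$. The same facts give $\int_0^{1/k}\psi\lesssim1$. Let $y_*$ be the first point beyond $\sqrt V$ at which $\psi=C_1k$, so that $y_*\le C_1kV$. The function $G=-\log F$ is concave and increasing, with $G(0)=0$ and
$$G(t)\le C+C_1k\sqrt{2t}+C_1kt/y_*.\tag{9}$$

**Lemma 5.** *For every $U>0$, the number of $v_j$ exceeding $U$ is $O(L^2+y_*^2/U)$.*

*Proof:* For $y\in[y_*/4,y_*]$ we have $\psi\ge10k$ and $\psi'\le\psi/y\le4k\psi$. Hence $h\ge k^2$ there. Apply Lemma 1 to $h(t)t^{-1/2}dt$ with $s=y_*^2/8$ and $n\asymp L$. It gives $|\Lambda(\zeta)|\ge e^{-CL}$ for some $\zeta\asymp L/y_*^2$. In (7), each $v_j\in(U,V]$ contributes $\gtrsim\min\{1/L,\ LU/y_*^2\}$. ■

### B. The number of atoms in an octave

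**Lemma 6.** *Let $U_*=y_*/(24C_1k)$. If $U\le U_*$, then $(U/2,U]$ contains $O(L+k^2U)$ of the $v_j$. Consequently $N(U)\lesssim L^2+k^2U$.*

*Proof:* For $\alpha\ge\alpha_N$ and $\beta>0$, define
$$K(\alpha,\beta)=\iint_{0<t<s}t^{-1/2}F(t)^{-2}F(s)\,e^{-\alpha t-\beta s}\,ds\,dt.$$
This integral converges whenever $\beta>0$ and $\alpha+\beta>\alpha_N$. By (6),
$$\Lambda(\alpha)=-2\sum_jb_j(\tau_j+\partial_\beta)K(\alpha,\alpha_j).\tag{10}$$

*Step 1: interpolation.* Let $\mathcal A$ be a multiset of $r$ numbers from $\{\alpha_1,\dots,\alpha_N\}$, each occurring at most twice. Consider the span of the functions $K(\alpha,\cdot)$ for $\alpha\in\mathcal A$, together with $\partial_\alpha K(\alpha,\cdot)$ for the repeated $\alpha$.

A nontrivial combination is the Laplace transform of $F(s)\int_0^st^{-1/2}F(t)^{-2}P(t)\,dt$, where $P$ is an exponential polynomial with at most $r-1$ zeros. By Rolle's theorem and (F1), it has at most $r-1$ positive zeros. So, for any multiset $\mathcal C$ of $r-1$ positive numbers, there is a combination $D_{\mathcal A,\mathcal C}$ whose zeros are exactly $\mathcal C$. It is unique up to a scalar.

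Form $\mathcal A'$ by deleting an element of $\mathcal A$, and form $\mathcal C'$ by deleting an element $\gamma$ of $\mathcal C$. The quotient $D_{\mathcal A,\mathcal C}/D_{\mathcal A',\mathcal C'}$ is analytic and vanishes at $\gamma$. It is injective, since otherwise some nontrivial combination would have $r$ zeros. Its modulus therefore increases on $(\gamma,\infty)$. In particular, if $\gamma<\beta<1$ and both $\beta$ and $1$ are simple zeros, the deletion can only increase $|D'(\beta)/D'(1)|$.

*Step 2: a random matrix formula.* Let $\tilde Z$ have independent centered complex Gaussian entries of variance $1/(\alpha+\gamma)$. Its rows are indexed by $\alpha\in\mathcal A\cup\{0\}$ and its columns by $\gamma\in\mathcal C\cup\{\beta\}$. Let $Z$ be the square matrix obtained by deleting row $0$. Denote the eigenvalues of $Z^*Z$ by $t_l$, and those of $\tilde Z^*\tilde Z$ by $s_l$.

For distinct parameters, [3] and [4, Theorem 3.1] give the joint density
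$$\frac{\prod_\gamma\gamma}{\det[1/(\alpha+\gamma)]}\,\det[e^{-\alpha t_l}]\,\det[e^{-\gamma s_l}]\qquad\text{on }\ 0<t_1<s_1<\dots<t_r<s_r,$$
where $\alpha$ ranges over $\mathcal A$. For ordered $t$ and $s$, the indicator of this region is $\det[\mathbf 1\{t_i<s_l\}]$. Apply the Cauchy–Binet formula to $\det[K(\alpha,\gamma)]$ and evaluate the Cauchy determinant. Up to a scalar, this gives
$$D_{\mathcal A,\mathcal C}(\beta)=\frac{\prod_{\gamma\in\mathcal C}(\beta-\gamma)}{\beta\prod_{\alpha\in\mathcal A}(\alpha+\beta)}\,\mathcal Z(\beta),\qquad\mathcal Z(\beta)=\mathbb E\,\frac{\exp\sum_l\big(2G(t_l)-G(s_l)\big)}{|\det Z|}.\tag{11}$$
The formula extends to repeated parameters by taking divided differences. Convergence is dominated, because the unnormalized Gaussian integral is monotone in the parameters and is finite for slightly smaller distinct ones.

Now let $1/U\le\beta\le1$, and put $\omega=\sum_{\alpha\in\mathcal A}\beta/(\alpha+\beta)$. We claim that
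$$\mathcal Z(\beta)/\mathcal Z(1)\le V^C\exp(Ck^2U+\omega/2).\tag{12}$$

Let $\xi$ and $\tilde\xi$ be the last columns of $Z$ and $\tilde Z$, and condition on the other columns. Adding $\xi\xi^*$ to a positive semidefinite matrix moves its eigenvalues across disjoint intervals of total length $|\xi|^2$. By concavity, this raises the trace of $G$ by an amount in $[0,G(|\xi|^2)]$. The same applies to $\tilde\xi$. The random variable in (11) therefore equals
$$W\,|\langle\mathbf n,\xi\rangle|^{-1}e^{\Gamma},\qquad-G(|\tilde\xi|^2)\le\Gamma\le2G(|\xi|^2),$$
where $W>0$ and the unit normal $\mathbf n$ depend only on the other columns. Since $U\le U_*$, (9) gives $G(t)\le C+Ck^2U+\beta t/12$.

The complex Gaussian variable $\langle\mathbf n,\xi\rangle$ has variance at least $1/2$, so its moment of order $-3/2$ is bounded. Also $\mathbb Ee^{\beta|\xi|^2/2}\le e^\omega$. Hölder's inequality yields
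$$\mathcal Z(\beta)\lesssim\mathbb E[W]\,e^{Ck^2U+\omega/3}.$$
When the last parameter is $1$, we have $|\tilde\xi|^2\le2+2\omega/\beta$ with probability at least $1/2$. By (8), this threshold is at most $V^C$. Hence
$$\mathcal Z(1)\ge\mathbb E[W]\,V^{-C}e^{-Ck^2U-\omega/6},$$
which proves (12).

*Step 3: the count.* We may assume that the octave contains at least five $v_j$. Mark the four largest, and also mark $v_0$. Let $\mathcal A$ contain $\alpha_1$ and $\alpha_N$ once, and $\alpha_2,\dots,\alpha_{N-1}$ twice. Let $\mathcal C$ contain the five marked $\alpha_j$ once and all the other $\alpha_j$ twice. Then $|\mathcal A|=2N-2$ and $|\mathcal C|=2N-3$.

Since $\Lambda$ vanishes on $\mathcal A$, (10) gives
$$\sum_{\text{marked }j}b_jD_{\mathcal A,\mathcal C}'(\alpha_j)=0.$$
As $b_0\ge2/V$ and $b_j\le2$, some marked $\beta=\alpha_J$ with $J\ge1$ satisfies $|D'(\beta)/D'(1)|\ge1/(4V)$.

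Delete from $\mathcal C$ all elements smaller than $\beta$, and delete equally many of the smallest elements of $\mathcal A$. By Step 1, the inequality persists. Each multiset now consists of two copies of $\alpha_2,\dots,\alpha_{J-4}$ and a bounded number of other elements.

The derivative at $\beta$ of the rational factor in (11) thus has modulus at most
$$V^C\prod_{i=2}^{J-4}\Big(\frac{\alpha_i-\beta}{\alpha_i+\beta}\Big)^2\le V^Ce^{-2\omega}.$$
By (8), its derivative at $1$ has modulus at least $\prod_{j\ge1}(1-\alpha_j)^4\ge V^{-C}$. Combining these bounds with (12) gives $\omega\lesssim L+k^2U$. All but a bounded number of the $v_j$ in the octave contribute at least $1/3$ to $\omega$. This proves the first assertion, and summing over $O(L)$ octaves proves the second. ■

### C. The remaining atoms are sparse

Put $m=L^2$. Lemmas 5 and 6 with $U=U_*$ give $N\lesssim m+ky_*$. We may therefore assume $ky_*>C_*m$, where the large constant $C_*$ is chosen at the end. No other constant below depends on $C_*$.

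Since $y_*\le C_1kV$, this assumption forces $c=k^2$. Replace $y,y_*,t,v,h$ by $ky,ky_*,k^2t,k^2v,h/k^2$. Then (6) holds with $c=1$, the bound (7) remains valid, and all $v_j$ lie in $[1/V,V^2]$. Our size bounds change only by powers of $V$. Moreover,
$$N(u)\lesssim m+u\quad\Big(u\le\frac{y_*}{24C_1}\Big),\qquad F(y^2/2)\ge e^{-C-2C_1y}\quad(0\le y\le y_*).\tag{13}$$

**Lemma 7.** *There is a constant $B$ such that, if $Bm\le y_0\le y_*/B$ and $t_0=y_0^2$, then*

1. *$\max_{[t_0,2t_0]}|\Psi|\ge e^{-Cy_0}$;*
2. *$h$ has $O(y_0)$ zeros in $[t_0/4,4t_0]$, and $|h|\ge e^{-Cy_0}$ on $[t_0/2,2t_0]$ outside a set of measure $t_0/10$.*

*Proof:* The function $\Psi(t)/t$ is the Laplace transform of the density $\sum_{\alpha_j<\alpha}b_j\tau_j$ minus the atoms $b_j\delta_{\alpha_j}$. Let $m\le u\le y_*/(96C_1)$. By (13), this measure has $O(u)$ sign changes on $[1/(4u),4/u]$.

At $y=16C_1u$, we have $F\ge e^{-C-32C_1^2u}$, while the terms of $F$ with $v_j\le2u$ total at most $e^{-64C_1^2u}$. Hence $\sum_{v_j>2u}d_j\ge e^{-Cu}$, and the density is at least $e^{-Cu}$ on $[1/(2u),2/u]$. Apply Lemma 1 with $s=1/u$ and $n\asymp u$, choosing $M\asymp u\asymp y_0$ so that $Mu=t_0$. This proves 1).

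By 1), (6), (13) and Cauchy's estimate, $|H|\ge e^{-Cy_0}$ at some point within $t_0/4$ of $[t_0,2t_0]$. Now 2) follows from (F3), since $|h|\ge|H|$ on the positive axis. ■

Take $y_0=Bm$, which is allowed if $C_*\ge B^2$. Lemma 1, applied to $h(t)t^{-1/2}dt$ with $s=y_0^2$ and $n\asymp m$, gives $|\Lambda(\zeta)|\ge e^{-Cm}$ for some $\zeta\asymp1/m$. By (7), $\sum_{v_j>m}1/v_j\lesssim1$. Together with (13), this yields
$$\sum_{i\ge1}\frac{N(2^{i+1}m)+m}{2^im}\lesssim1.\tag{14}$$

The next two lemmas bound the number of zeros of $\Psi$ from opposite sides.

**Lemma 8.** *There is a constant $C_2$ such that, if $8m\le U\le V^3$ and $J\le\min\{N(U),U\}$ is a positive integer, then $\Psi$ has at least $2J-5$ zeros in $(0,T]$, where*
$$T=C_2U(J+m)\log(U/m).$$

*Proof:* By (6) and Rolle's theorem, it suffices to show that $h$ has at least $2J-4$ sign changes in $(0,T)$. Suppose it has only $n\le2J-5$, and let $P$ be the monic polynomial vanishing at them.

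The function $\Lambda$ has at least $2J-4$ zeros in $[1/U,\infty)$. Applying Rolle's theorem to each factor of $P(-\partial)$ gives an $\alpha\ge1/U$ with
$$\int_0^\infty P(t)h(t)e^{-\alpha t}t^{-1/2}dt=0.$$
The integrand has one sign on $(0,T)$. Put $t_0=(Bm)^2$, so that $T\ge4t_0$ for large $C_2$. Lemma 7 and (F2) give
$$e^{-Cm}(t_0/8)^ne^{-2\alpha t_0}\le V^C\int_T^\infty t^{n+1}e^{-\alpha t}dt.$$
Consequently,
$$1\le e^{Cm}\int_T^\infty(8t/t_0)^{2J}e^{-t/(2U)}dt.$$
We have $8T/t_0\le16C_2(U/m)^3$. For large $C_2$, it follows that $2J\log(8T/t_0)\le T/(8U)$ and $2J/T\le1/(4U)$. The right side is then at most $4Ue^{Cm-3T/(8U)}<1$, a contradiction. ■

**Lemma 9.** *There are constants $\delta>0$ and $C_3\ge8$ with the following property. Let $u\ge C_3m$ and $N(u)\le u/8$. Suppose that $u\le y_*/B$, or that $(u,2u]$ contains no $v_j$. Then $\Psi$ has at most $2N(2u)$ zeros in $(0,\delta u^2]$.*

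*Proof:* Take $\delta\le1/64$. If no $v_j$ exceeds $2u$, then $\Psi$ is an exponential polynomial with $2N(2u)$ terms, and we are done. Otherwise $u\le V^2$. Put $w=\sum_{u<v_j\le2u}d_j$.

*Case 1: $w\ge e^{-u/16}$.* Let $t_1=u^2/8$, and consider the partial sums
$$p_j=\sum_{i\le j}b_i(\tau_i-t_1)e^{-\alpha_it_1}.$$
Negative terms have $v_i<u/2$, so their total modulus is at most $V^Ce^{-u/4}$. The terms with $u<v_i\le2u$ total at least $V^{-C}e^{-3u/16}$. Hence $p_j>0$ for all $j\ge N(2u)-1$.

For $t<t_1$,
$$\frac{\Psi(t)}{t_1-t}=\sum_jb_je^{-\alpha_jt}+\sum_jp_j\int_{\alpha_{j+1}}^{\alpha_j}e^{\alpha t_1}e^{-\alpha t}d\alpha,$$
where $\alpha_{N+1}=-\infty$. This is the Laplace transform of a measure that is negative on fewer than $N(2u)$ intervals. The claim follows from (F1).

*Case 2: $w<e^{-u/16}$.* Put $T=\delta u^2$ and $q(\alpha)=\prod_{v_i\le u}(1-v_i\alpha)^2$. Then
$$q(-\partial)\Psi(t)=\sum_{v_j>u}b_j\big[(\tau_j-t)q(\alpha_j)+q'(\alpha_j)\big]e^{-\alpha_jt}.$$
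On $[0,2T]$, the terms with $v_j\le2u$ total at most $V^Cw$ in modulus. For $v_j>2u$, we have $\tau_j\ge2u^2$ and
$$0\le-q'(\alpha_j)/q(\alpha_j)\le4uN(u)\le u^2/2.$$
The bracket therefore lies between $\frac12\tau_jq(\alpha_j)$ and $\tau_jq(\alpha_j)$. So these terms sum to a positive function that varies by a factor of at most $2e^{\delta u}$ on $[0,2T]$.

Suppose $\Psi$ has more than $2N(u)$ zeros in $(0,T]$. Apply the factors $1+v_i\partial$ one at a time, obtaining $\Psi=g_0,g_1,\dots,g_{2N(u)}=q(-\partial)\Psi$. Rolle's theorem gives zeros $z_l$ of $g_l$ with $T\ge z_0\ge z_1\ge\dots>0$.

If $w=0$, the last function is positive, which is a contradiction. Otherwise $u\le y_*/B$, and the existence of the last zero shows that
$$|q(-\partial)\Psi|\le V^Ce^{\delta u}w\le e^{-u/32}\quad\text{on }[0,2T].$$
If $g_{l+1}=(1+v\partial)g_l$, then $g_l(t)=\int_{z_l}^tv^{-1}e^{-(t-s)/v}g_{l+1}(s)\,ds$. Thus the bound $e^{-u/32}$ passes from $g_{l+1}$ on $[z_{l+1},2T]$ to $g_l$ on $[z_l,2T]$. We conclude that $|\Psi|\le e^{-u/32}$ on $[T,2T]$.

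Lemma 7 with $y_0=\sqrt\delta\,u$ gives $\max_{[T,2T]}|\Psi|\ge e^{-C\sqrt\delta u}$. This is a contradiction if $\delta$ is small and $C_3\ge B/\sqrt\delta$. ■

*Proof of Theorem 2, part 3):* Let $\eta>0$ be a small constant. Call $u\ge C_3m$ *good* if
$$(N(2u)+m)\log(u/m)\le\eta u,$$
and if either $u\le y_*/B$ or $(u,2u]$ contains no $v_j$.

Since $\sum1/i$ diverges, (14) gives an index $i$, bounded by a constant, such that $2^i\ge C_3$ and the $i$th term of (14) is at most $\eta/i$. If $C_*\ge2^iB$, then $u_0=2^im$ is good, and $N(2u_0)\lesssim m$.

Let $u\le V^2$ be good, and suppose that $N(16u)\ge N(2u)+3$. Apply Lemma 8 with $U=16u$ and $J=N(2u)+3$. For small $\eta$, it gives $2N(2u)+1$ zeros of $\Psi$ in $(0,\delta u^2]$, contradicting Lemma 9. Hence
$$N(16u)\le N(2u)+2.$$
So $(u',2u']$ contains no $v_j$ for some $u'=2^lu$ with $l\in\{1,2,3\}$. This $u'$ is good, because
$$(N(2u')+m)\log(u'/m)\le(1+2/m)(1+l/3)\,\eta u\le\eta u'.$$

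Each step at least doubles $u$ and adds at most two atoms. After $O(L)$ steps, $u$ exceeds every $v_j$. Therefore $N\le N(2u_0)+O(L)\lesssim L^2$. ■

## References

[1] L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726, 2026.

[2] P. J. Bickel and J. R. Collins, "Minimizing Fisher information over mixtures of distributions," *Sankhyā A*, vol. 45, pp. 1–19, 1983.

[3] A. Borodin and S. Péché, "Airy kernel with two sets of parameters in directed percolation and random matrix theory," *J. Stat. Phys.*, vol. 132, pp. 275–290, 2008.

[4] A. B. Dieker and J. Warren, "On the largest-eigenvalue process for generalized Wishart random matrices," arXiv:0812.1504, 2008.

[5] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, pp. 2006–2022, 2020.

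[6] I. M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[7] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[8] T. Javidi, Y. Kaspi, and H. Tyagi, "Gaussian estimation under attack uncertainty."

[9] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[10] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[11] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[12] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[13] "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235, 2026.
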